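# Constant-Hazard Rollouts Enable Causal Inference Under Delayed Interference Without Waiting for Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** If network interference has order $\beta$ and acts instantly, a staggered rollout with $\beta$ stages can estimate the total treatment effect without knowledge of the network. We ask how long the rollout must last if effects arrive with delays of up to $m$ periods. Letting every stage settle takes $\beta(m+1)$ periods. We show that $m+\beta$ periods suffice, provided that every untreated individual has the same chance of entering treatment in every period. No shorter rollout admits a consistent estimator, and for $m\ge1$ and $\beta\ge2$ no other schedule of this length does. Uniform and doubling schedules fail at every length. For $\beta\ge2$ and every duration $T\ge m+\beta$, we also determine the asymptotic minimax risk over all adaptive rollouts and all estimators, up to a factor $C^\beta$. In the design variance, delays act by shrinking the treatment budget from $p$ to $p(T-m)/T$. The key observation is that a constant hazard places the recent treatment histories on a straight line through the history of permanent full treatment.

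## 1 Introduction

Spillovers take time. A user who receives a new feature may need days to adopt it, and her friends may need several more to respond. A vaccine protects a person's contacts only after immunity develops. The decision maker wants the *total treatment effect* (TTE) that remains once everyone is treated and these transients have passed.

Cortez, Eichhorn and Yu [5] showed that a staggered rollout can estimate the TTE on an unknown network. If at most $\beta$ treatments interact at a time, the mean outcome is a polynomial of degree $\beta$ in the treated fraction, and $\beta$ stages determine it. Their outcomes respond to the current assignment alone. If outcomes also respond to the previous $m$ assignments, the evident repair is to hold each stage for $m+1$ periods. With third-order interactions and delays of up to six days, a three-day experiment then takes three weeks.

*Must the experimenter wait at every stage?* We show that she needs to wait only once, and that the rollout can advance while she does. The example above can be completed in nine days, by exactly one family of schedules. We also determine how much precision a short rollout costs.

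**Related Work.** Graph agnostic estimation of the TTE begins with Yu et al. [15] for linear models and [5] for polynomial models. Cortez-Rodriguez, Eichhorn and Yu later treated known networks [6] and two-stage rollouts [7]. Remark 4.5 of [7] improves the budget dependence of the variance bound in [5] to $p^{-(2\beta-1)}$. These papers assume instantaneous effects, as does the work of Boyarsky et al. [3] on model selection from rollouts.

The closest work on our question is causal message passing [13, 1]. Bayati et al. [1] point out that polynomial interpolation needs each treatment level to be held until equilibrium. They avoid the wait by fitting a model for the evolution of aggregate outcomes, motivated by a random interference matrix. We instead allow an arbitrary fixed network with heterogeneous lag structures, and we prove exact unbiasedness and matching lower bounds. Xiong et al. [14] optimize rollouts with lagged effects in linear models without interference between units. Han et al. [10] study panel experiments with specified exposure mappings. Bounded carryover is a standard assumption for switchback experiments [2].

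Several of our tools are classical. Our mean outcome is a finite Volterra series in the schedule, and probing such systems with exponential or sinusoidal inputs is an old idea (see [4]). Our weights are those of Richardson extrapolation [11]. Our lower bound adapts the proof of the van Trees inequality [9].

**Contributions.** We give an unbiased graph agnostic estimator of the long-run TTE from $m+\beta$ periods (Theorem 2). We prove that this duration is optimal and that its schedule is unique (Theorem 3). We find the minimax risk at every duration (Theorem 4). The main step there is a rigidity property: with nonlinear interference, unbiased weights must ignore the early part of a short rollout, whatever its schedule. Finally, when effects fade exponentially, we show that the duration needed for root-$n$ estimation does not depend on $\beta$ to first order (Corollary 6).

## 2 Setup

There are $n$ individuals and periods $t=0,\dots,T$. The assignment in period $t$ is $\mathbf z^t\in\{0,1\}^n$. We take $\mathbf z^t=\mathbf 0$ for $t\le0$, and treatment is irreversible, so $\mathbf z^t\le\mathbf z^{t+1}$. Individual $i$ has an unknown in-neighborhood $\mathcal N_i\ni i$.

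**Assumption 1 (Delayed Low-Order Interference).** The outcome of $i$ in period $t$ is
$$
Y_{i,t}=\sum_{\substack{\mathcal S\subseteq\mathcal N_i\times\{0,\dots,m\}\\ |\mathcal S|\le\beta}}c_{i,\mathcal S}\prod_{(j,l)\in\mathcal S}z_j^{t-l},
\qquad \sum_{\mathcal S}|c_{i,\mathcal S}|\le Y_{\max}.
$$

Since $z_j^{t-l}z_j^{t-l'}=z_j^{t-\max(l,l')}$, we may assume that no individual appears twice in a set $\mathcal S$. The model allows each group of at most $\beta$ neighbors to contribute an arbitrary function of how many periods its members have been treated, capped at $m+1$. The case $m=0$ is the model of [5]. Our estimand is
$$
\mathrm{TTE}=\frac1n\sum_i\sum_{\mathcal S\ne\emptyset}c_{i,\mathcal S}.
$$

**Assumption 2 (Bounded Overlap).** At most $Dn$ ordered pairs $(i,i')$ have $\mathcal N_i\cap\mathcal N_{i'}\neq\emptyset$.

This bounds the average interference dependence of Sävje et al. [12]. It holds with $D=d^2$ if all in-degrees and out-degrees are at most $d$.

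**Assumption 3 (Noise).** The observations are $Y^{\rm obs}_{i,t}=Y_{i,t}+\varepsilon_{i,t}$, with independent $N(0,\sigma^2)$ errors and $\sigma\ge0$. We write $\bar Y_t$ for their average in period $t$.

**Randomized Experiment Design.** A *schedule* is a sequence $0\le p_1\le\dots\le p_T<1$, extended by $p_t=0$ for $t\le0$. Its *Bernoulli rollout* draws independent uniform variables $u_j\in(0,1)$ and sets $z_j^t=\mathbb I(u_j\le p_t)$.

Our lower bounds cover a larger class of designs. Fix a budget $p\in(0,1/2]$. An *adaptive rollout* chooses whom to treat in each period using all earlier individual outcomes and any external randomness. It treats at most $pn$ individuals in total. The minimax risk is
$$
R_n=\inf_{\text{adaptive rollout, estimator}}\ \sup_{\text{Assumptions 1–3}}\ \mathbb E\big(\widehat{\mathrm{TTE}}-\mathrm{TTE}\big)^2 .
$$
The experimenter knows $(m,\beta,D,Y_{\max},\sigma)$ but not the network. Unless stated otherwise, limits are taken as $n\to\infty$ with all other parameters fixed.

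## 3 Graph Agnostic Estimators under Constant-Hazard Rollout

Call $\mathbf x_t=(p_t,p_{t-1},\dots,p_{t-m})$ the *window* of period $t$. Let $\mathcal P_\beta$ be the space of polynomials of degree at most $\beta$ in the coordinates $x_0,\dots,x_m$. Under a Bernoulli rollout,
$$
\mathbb E\,\bar Y_t=F(\mathbf x_t),\qquad F=\frac1n\sum_{i,\mathcal S}c_{i,\mathcal S}\prod_{(j,l)\in\mathcal S}x_l\in\mathcal P_\beta,
$$
and $\mathrm{TTE}=F(\mathbf 1)-F(\mathbf 0)$.

**Definition 1 (Exact Weights).** Weights $w_0,\dots,w_T$ are *exact* if $\sum_tw_tG(\mathbf x_t)=G(\mathbf 1)$ for all $G\in\mathcal P_\beta$. A schedule is *identifying* if it has exact weights.

Exact weights make $\sum_tw_t\bar Y_t-\bar Y_0$ unbiased. By linear algebra, a schedule fails to be identifying exactly when some $G\in\mathcal P_\beta$ vanishes on all of its windows but not at $\mathbf 1$.

The polynomial $F$ has $\binom{m+\beta+1}{\beta}$ coefficients, but its restriction to a line has only $\beta+1$. Waiting for equilibrium uses the diagonal line, and each new point on the diagonal costs $m+1$ periods. Any other line through $\mathbf 1$ would serve equally well. Consider the **constant-hazard schedule**
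$$
p_t=1-\rho^t\quad(t\ge0),\qquad 0<\rho<1,
$$
which treats each remaining individual with probability $1-\rho$ in each period. For every $t\ge m$,
$$
\mathbf x_t=\mathbf 1-\rho^t\,(1,\rho^{-1},\dots,\rho^{-m}). \tag{1}
$$
After one burn-in of length $m$, every period therefore supplies a new point on the same line through $\mathbf 1$.

To spend the budget, we take $\rho=(1-p)^{1/T}$. Write
$$
L=T-m,\qquad \delta=\frac{pL}{T},\qquad g=\Big\lfloor\frac{L+1}{\beta+1}\Big\rfloor .
$$
For $L\ge\beta$, our estimator averages the outcomes over $\beta+1$ consecutive blocks of $g$ periods and extrapolates:
$$
\widehat{\mathrm{TTE}}_{\rm CH}=\sum_{k=0}^{\beta}\frac{\lambda_k}{g}\sum_{r=0}^{g-1}\bar Y_{m+kg+r}-\bar Y_0,
\qquad
\lambda_k=\prod_{\substack{0\le j\le\beta\\ j\ne k}}\frac1{1-\rho^{(k-j)g}} . \tag{2}
$$

### 3.1 Theoretical Results and Discussion

**Theorem 2.** *If $T\ge m+\beta$, then under the constant-hazard Bernoulli rollout, $\widehat{\mathrm{TTE}}_{\rm CH}$ is unbiased with variance at most*
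$$
\frac1n\Big(\frac{4e}{\delta}\Big)^{2\beta}\Big(3\delta DY_{\max}^2+\frac{4\beta\sigma^2}{L}\Big)+\frac{2\sigma^2}{n}.
$$

In the next two theorems, $Y_{\max}>0$ and $D\ge2(\beta+1)^2$ is an integer.

**Theorem 3.**

*(a) If $T<m+\beta$, then $\liminf R_n>0$, even when $\sigma=0$.*

*(b) Under the Bernoulli rollout of a schedule that is not identifying, the worst-case mean squared error of every estimator stays bounded away from zero.*

*(c) If $m\ge1$, $\beta\ge2$ and $T=m+\beta$, then the only identifying schedules are the constant-hazard schedules.*

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $\beta\ge2$ and $T\ge m+\beta$,*
$$
c^\beta\,\Psi\le\liminf nR_n\le\limsup nR_n\le C^\beta\,\Psi,
\qquad
\Psi=\frac{DY_{\max}^2}{\delta^{2\beta-1}}+\frac{\sigma^2}{L\,\delta^{2\beta}} .
$$

Other schedules behave very differently.

**Proposition 5.** *Let $m\ge1$ and $\beta\ge2$.*

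*(a) A uniform schedule $p_t=ht$ with $h>0$, or a multiplicative schedule $p_t=p_1r^{t-1}$ with $r>1$, is not identifying for any $T$.*

*(b) For Lebesgue-almost every schedule, the schedule is identifying if and only if $T\ge\binom{m+\beta+1}{\beta}-1$.*

A hard bound on the delay is not essential. Say that effects *fade at time scale $t_*$* if Assumption 1 holds with arbitrary lags $l\ge0$ and, for all $i$ and $k\ge0$, the sets $\mathcal S$ containing a lag above $k$ satisfy $\sum|c_{i,\mathcal S}|\le Y_{\max}e^{-k/t_*}$.

**Corollary 6.** *Suppose effects fade at time scale $t_*$. For every $\beta$ and every fixed $\eta>0$, a constant-hazard rollout of duration $(1+\eta)\frac{t_*}2\log n+O(1)$ achieves mean squared error $O(1/n)$. Every experiment with worst-case mean squared error $O(1/n)$ has duration at least $\frac{t_*}2\log n-O(1)$.*

Theorem 2 and Corollary 6 are proved in Appendix A, Theorem 3(c) and Proposition 5 in Appendix B, and the remaining statements in Appendix C.

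**Discussion.** The required durations compare as follows.

| Schedule | Periods needed | $m=6,\ \beta=3$ |
|---|---|---|
| Uniform or doubling | never identifying | – |
| Generic | $\binom{m+\beta+1}{\beta}-1$ | 119 |
| Hold each stage until equilibrium | $\beta(m+1)$ | 21 |
| Constant hazard | $m+\beta$ | 9 |

Theorem 4 identifies $\delta=p(T-m)/T$ as the effective budget. At $m=0$, its power of $p$ agrees with the upper bound in [7]. Once $T\ge\max(2m,m+\beta)$, delays cost at most half of the budget, however large $\beta$ is. For shorter experiments the loss is real: front-loading the treatment, adapting the schedule and using individual outcomes nonlinearly cannot avoid it.

This loss comes from nonlinear interference. For $\beta=1$, treating a fraction $p$ at once and measuring in period $m+1$ gives design variance $O(DY_{\max}^2/(np))$ for every $m$.

The constant-hazard schedule depends only on $p$ and $T$. A single experiment can therefore be analyzed under every pair $(m,\beta)$ with $m+\beta\le T$.

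## 4 A Worked Example

Take $m=1$, $\beta=2$ and $F=\frac12(x_0+x_1)+x_0x_1$, so that $\mathrm{TTE}=2$. For each schedule below, we fit a quadratic in $p_t$ through three periods, evaluate it at $1$, and subtract the baseline. The entries are exact expectations.

| Schedule $(p_1,p_2,\dots)$ | Periods fitted | Expectation |
|---|---|---|
| $0.1,\ 0.2$ (the static estimator of [5]) | 0, 1, 2 | 3.65 |
| $0.1,\ 0.2,\ 0.3$ | 1, 2, 3 | 1.85 |
| $0.04,\ 0.08,\ 0.16,\ 0.32$ | 2, 3, 4 | 1.25 |
| $0.1,\ 0.19,\ 0.271$ (constant hazard) | 1, 2, 3 | 2 |

In the last row the weights are $\frac{729}{19},-90,\frac{1000}{19}$, and the mean outcomes are $0.05,\ 0.164,\ 0.28199$.

The uniform and doubling schedules also trace lines, but their lines miss $\mathbf 1$. The uniform line misses narrowly, and its bias after burn-in is at most $\beta pY_{\max}$ in general. The doubling line misses by a constant. Under doubling, the mean responses $\pm\frac13Y_{\max}\,x_1(2x_1-x_0)$ both vanish throughout the experiment, although their total effects differ by $\frac23Y_{\max}$.

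## 5 Conclusion

In a well-chosen rollout, the time costs of delay and of interaction order add instead of multiplying. The constant-hazard schedule is the unique fastest schedule. After allowing for repeated baseline measurements, it is also minimax optimal at every duration, up to a factor $C^\beta$.

We have not determined the sharp base of that factor. Our lower bounds are asymptotic in $n$, so biased estimators may do better in small populations. As in [5], we assume that outcomes do not drift for reasons unrelated to treatment.

## A Variance Calculations

**Proof of Theorem 2.** Let $w_{m+kg+r}=\lambda_k/g$ for $0\le k\le\beta$ and $0\le r<g$, and let $w_t=0$ otherwise. The last period used is $m+(\beta+1)g-1\le T$.

*Unbiasedness.* Let $G\in\mathcal P_\beta$. By (1), there is a univariate polynomial $\tilde G$ of degree at most $\beta$ with $G(\mathbf x_t)=\tilde G(\rho^t)$ for $t\ge m$ and $\tilde G(0)=G(\mathbf 1)$. For each $r$, the $\lambda_k$ are the Lagrange coefficients at $0$ for the nodes $\rho^{m+kg+r}$, $0\le k\le\beta$. Averaging over $r$ shows that $w$ is exact.

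*Size of the weights.* For $0\le s\le T$, concavity gives $\rho^{-s}-1\ge1-\rho^s\ge sp/T$. The definition of $g$ gives $L\le g\beta+g+\beta-1\le2g\beta$. Hence
$$
\|w\|_1\le\sum_{k=0}^\beta\frac{(T/gp)^\beta}{k!\,(\beta-k)!}\le\frac{(4\beta/\delta)^\beta}{\beta!}\le A:=\Big(\frac{4e}\delta\Big)^\beta,
\qquad
\|w\|_2^2\le\frac{A^2}{g}\le\frac{2\beta A^2}{L}.
$$

*Design variance.* For $\mathcal S\ne\emptyset$, put $X_{\mathcal S}=\sum_tw_t\prod_{(j,l)\in\mathcal S}z_j^{t-l}$. The product switches from $0$ to $1$ at most once. If it does so by period $m$, then $X_{\mathcal S}=\sum_t w_t=1$. If it has not done so by period $T$, then $X_{\mathcal S}=0$. The remaining event has probability
$$
\prod_{(j,l)\in\mathcal S}p_{T-l}-\prod_{(j,l)\in\mathcal S}p_{m-l}\le|\mathcal S|\,p^{|\mathcal S|-1}(1-\rho^L)\le\frac LT\log\frac1{1-p}\le2\delta .
$$
Here we used $p_{u+L}-p_u\le1-\rho^L$ for every integer $u\le m$, together with $p\le1/2$. Therefore
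$$
\mathbb EX_{\mathcal S}^2\le1+2\delta A^2\le3\delta A^2. \tag{3}
$$

Without noise, the estimator equals $\frac1n\sum_i\sum_{\mathcal S\neq\emptyset}c_{i,\mathcal S}X_{\mathcal S}$. By Minkowski's inequality, each inner sum has variance at most $3\delta A^2Y_{\max}^2$. Inner sums with disjoint neighborhoods are independent. Assumption 2 and Cauchy–Schwarz thus bound the variance by $3\delta A^2DY_{\max}^2/n$.

The noise adds at most $(2\|w\|_2^2+2)\sigma^2/n$. ∎

**Proof of Corollary 6.** Use (2) with $m=\lceil\frac{t_*}2\log n\rceil$ and $T=\lceil(1+\eta)m\rceil$. Then $\delta\ge p\eta/(1+\eta)$, and $L\ge\beta$ for large $n$.

The proof of (3) holds for arbitrary lags, so the variance is $O(1/n)$. Sets whose lags are all at most $m$ have $\mathbb EX_{\mathcal S}=1$. By (3), the other sets contribute a bias of at most $Y_{\max}e^{-m/t_*}(1+\sqrt{3\delta}\,A)=O(n^{-1/2})$.

Conversely, the two models $Y_{i,t}=\pm Y_{\max}e^{-T/t_*}z_i^{t-T}$ fade at time scale $t_*$ and give identical data through period $T$. On one of them the mean squared error is at least $Y_{\max}^2e^{-2T/t_*}$. ∎

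## B Identifying Schedules

We will use the following fact twice:

> $(\ast)$ The distinct points among $\mathbf x_0,\dots,\mathbf x_m$ are affinely independent.

Indeed, $\mathbf x_0=\mathbf 0$, and the nonzero windows in this list have their last nonzero entries in different coordinates.

**Proof of Theorem 3(c).** Let $w$ be exact and write $q_t=1-p_t>0$.

*Step 1: $0<p_1<\dots<p_\beta$.* On the windows, $x_m$ takes only the values $0,p_1,\dots,p_\beta$. If two of these coincided, a polynomial in $x_m$ of degree at most $\beta$ would vanish on every window but not at $\mathbf 1$.

*Step 2: $q_{u+1}=\rho q_u$ for $1\le u<T$ and some $\rho\in(0,1)$.* Suppose the line through two of $\mathbf x_{m+1},\dots,\mathbf x_{m+\beta}$ misses $\mathbf 1$. Take an affine function that vanishes on this line but not at $\mathbf 1$. Multiply it by $x_m$, and by $x_m-p_{t-m}$ for each of the other $\beta-2$ periods $t>m$. The product lies in $\mathcal P_\beta$ and vanishes on every window but not at $\mathbf 1$, a contradiction.

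So the vectors $(q_t,\dots,q_{t-m})$, $m<t\le T$, are proportional. The ratio $q_{u+1}/q_u$ is therefore constant on each range $t-m\le u\le t$ with $m<t<T$. Consecutive ranges overlap because $m\ge1$, so there is a common ratio $\rho$. Step 1 gives $\rho<1$.

*Step 3: $q_1=\rho$.* Suppose not, and let $P=(1-x_{m-1})-\rho(1-x_m)$. This function vanishes at $\mathbf 1$ and at $\mathbf x_t$ for $t>m$. It equals $q_1-\rho\neq0$ at $\mathbf x_m$, and $1-\rho\ne0$ at the earlier windows.

The windows $\mathbf x_0,\dots,\mathbf x_m$ are distinct because $p_1>0$. For each $s\le m$, fact $(\ast)$ gives an affine $H$ equal to $1$ at $\mathbf x_s$ and to $0$ at the others. Exactness for $PH$ yields $w_s=0$. But then $\prod_{u=1}^\beta(x_m-p_u)$ has weighted sum zero and is nonzero at $\mathbf 1$, a contradiction.

Hence $q_t=\rho^t$ for all $0\le t\le T$. ∎

**Proof of Proposition 5.** (a) The polynomials $x_0(x_0-x_1-h)$ and $x_1(rx_1-x_0)$ vanish on all windows of the respective schedules, and neither vanishes at $\mathbf 1$.

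(b) Let $B=\binom{m+\beta+1}{\beta}=\dim\mathcal P_\beta$. Consider the determinant of the evaluation functionals at $\mathbf x_0,\dots,\mathbf x_{B-1}$, and the determinant of those at $\mathbf x_0,\dots,\mathbf x_{B-2},\mathbf 1$. Both are polynomials in the $p_t$. It suffices to show that neither is identically zero, and the sequence witnessing this need not be monotone.

Let $\Gamma$ be the set of the $B$ nonnegative integer vectors $a=(a_0,\dots,a_m)$ with coordinate sum $|a|\le\beta$. For $a\in\Gamma$, the polynomial
$$
\prod_{l=0}^m\ \prod_{0\le i<a_l}(x_l-i)\ \prod_{0\le i<\beta-|a|}\Big(\beta-i-\sum_lx_l\Big)
$$
has degree $\beta$. It vanishes on $\Gamma\setminus\{a\}$ and is nonzero at both $a$ and $(\beta+1)\mathbf 1$. So the evaluations at $\Gamma$ are linearly independent, and they remain so when any one point is replaced by $(\beta+1)\mathbf 1$.

As in the construction of de Bruijn sequences [8], view $a\in\Gamma$ as a directed edge from $(a_1,\dots,a_m)$ to $(a_0,\dots,a_{m-1})$. A vertex $v$ has in-degree and out-degree $\beta-|v|+1$, and every vertex leads to $\mathbf 0$. An Euler tour starting with the loop at $\mathbf 0$ gives a sequence, zero for $t\le0$, whose windows in periods $0,\dots,B-1$ enumerate $\Gamma$. Dividing this sequence by $\beta+1$ gives the witness. ∎

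## C Lower Bounds

### C.1 Exact Weights Are Late and Large

In this subsection, $\beta\ge2$ and $L\ge1$.

**Lemma 7.** *Let $w$ be exact, with $w_t=0$ whenever $t\ge1$ and $p_t=0$. Then $w_s=0$ for $0\le s\le T-2L+1$.*

*Proof.* Put $v_t=w_tp_{t-m}$, which vanishes for $t\le m$. Exactness for $x_m$ and for $x_mx_l$ gives
$$
\sum_{j=0}^{L-1}v_{T-j}=1,\qquad \sum_{j=0}^{L-1}v_{T-j}\,p_{T-l-j}=1\quad(0\le l\le m).
$$
Define $r_u=1-\sum_{j=0}^{L-1}v_{T-j}\,p_{u-j}$ for $u\le T$. Then $r_0=1$, and $r_u=0$ for $L\le u\le T$.

Fix $0\le s\le T-2L+1=m-L+1$, and set
$$
P=1-\sum_{j=0}^{L-1}v_{T-j}\,x_{s+j}.
$$
All coordinate indices here are at most $m$. We have $P(\mathbf 1)=0$ and $P(\mathbf x_t)=r_{t-s}$. In particular, $P(\mathbf x_s)=1$, and $P(\mathbf x_t)=0$ for $t\ge m+1$.

If $s\ge1$ and $p_s=0$, there is nothing to prove. Otherwise, use $(\ast)$ to choose an affine $H$ equal to $1$ at $\mathbf x_s$ and to $0$ at the other distinct points among $\mathbf x_0,\dots,\mathbf x_m$. Only the zero window can repeat in this list, and its repeats have weight zero. Exactness for $PH\in\mathcal P_2$ therefore reads $w_s=0$. ∎

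For $1\le t\le T$, define
$$
W_t=\sum_{s\ge t}w_s,\qquad \nu_t=\frac1{m+1}\sum_{l=0}^m(p_{t-l}-p_{t-l-1}).
$$

**Lemma 8.** *If $p_T\le p$ and $w$ is exact, then*
$$
\sum_{t=1}^TW_t^2\nu_t\ge K_1:=\max\Big\{2,\ \frac{(3\delta)^{1-2\beta}}{\beta^24^\beta}\Big\},
\qquad
\sum_{t=1}^Tw_t^2\ge K_2:=\frac{(3\delta)^{-2\beta}}{2L\,4^\beta}.
$$

*Proof.* Move the weights of all periods $t\ge1$ with $p_t=0$ onto $w_0$. This preserves exactness and the first sum, and it does not increase the second. By Lemma 7, $w$ is now supported on $[T-J,T]$, where $J=\min(T,2L)$.

For each lag $l$, let
$$
a_l=p_{T-J-l},\qquad \eta_l=p_{T-l}-a_l,\qquad V_l=\sum_{t=1}^TW_t^2\,(p_{t-l}-p_{t-l-1}).
$$
Each $\eta_l$ is at most $p$, and each increment of the schedule enters at most $J$ of them. Hence
$$
\frac1{m+1}\sum_{l=0}^m\eta_l\le p\min\Big(1,\frac{2L}{m+1}\Big)\le3\delta, \tag{4}
$$
where the last step follows by considering $m\ge2L$ and $m<2L$ separately.

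Put $h_t=(p_{t-l}-a_l)^\beta$, so that $h_{T-J}=0$. Exactness for $(x_l-a_l)^\beta$ and summation by parts give
$$
2^{-\beta}\le(1-a_l)^\beta=\sum_{t>T-J}w_th_t=\sum_{t>T-J}W_t(h_t-h_{t-1}).
$$
In this range, $0\le h_t\le\eta_l^\beta$ and $0\le h_t-h_{t-1}\le\beta\eta_l^{\beta-1}(p_{t-l}-p_{t-l-1})$. Applying Cauchy–Schwarz to each of the two sums yields
$$
4^{-\beta}\le J\eta_l^{2\beta}\sum_{t\ge1}w_t^2,\qquad 4^{-\beta}\le\beta^2\eta_l^{2\beta-1}V_l .
$$

For the bound $K_2$, use (4) to choose $l$ with $\eta_l\le3\delta$. For the second entry of $K_1$, average the lower bounds on $V_l$ over $l$, then apply Jensen's inequality and (4).

Finally, exactness for $x_l$ gives $1=\sum_tW_t(p_{t-l}-p_{t-l-1})\le\sqrt{pV_l}$. So $V_l\ge2$ for every $l$. ∎

### C.2 A Random Population

Fix $\gamma\in(0,1)$, an amplitude $0<y\le Y_{\max}$, and an integer $1\le b\le D-(\beta+1)^2$. Let $M$ range over the nonconstant monomials of $\mathcal P_\beta$. Let $\pi$ be the distribution that spreads mass $1-\gamma$ uniformly over $x_0,\dots,x_m$ and mass $\gamma$ uniformly over all $M$. Draw $\theta=(\theta_M)$ from the density $\phi\propto\prod_M(\gamma^2-\theta_M^2)_+^3$.

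Form $N=\lfloor n/b\rfloor$ groups of $b$ individuals. Leftover individuals have outcome zero and $\mathcal N_i=\{i\}$. Given $\theta$, each group independently draws:

- a monomial $M=x_{l_1}\cdots x_{l_k}$ from $\pi$;
- a sign $\xi\in\{\pm1\}$ with $\mathbb E[\xi\mid M]=\theta_M$;
- sources $j_1,\dots,j_\beta$, independently and uniformly from $[n]$.

Each member $i$ of the group has $\mathcal N_i=\{i,j_1,\dots,j_\beta\}$ and $Y_{i,t}=y\,\xi\prod_{r\le k}z_{j_r}^{t-l_r}$. Assumption 1 holds.

*Overlap.* Let $n_j$ count how often $j$ is drawn as a source. The number of overlapping ordered pairs is at most
$$
bn+2\beta n+b^2\sum_jn_j(n_j-1).
$$
The $n_j$ are distributed as independent Poisson variables of mean $\beta N/n\le\beta/b$, conditioned on their sum being $\beta N$. That event has probability $\Omega(n^{-1/2})$. For the independent variables, a fourth-moment bound shows that the last term exceeds $(\beta^2+1)n$ with probability $O(n^{-2})$. So Assumption 2 fails with probability $O(n^{-3/2})$.

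We may clip any estimator to $[-Y_{\max},Y_{\max}]$. Its worst-case risk is then at least its Bayes risk minus $o(1/n)$.

*Likelihood.* From now on, windows are computed from the realized treated fractions $\hat p_t$. For a fixed assignment path, the groups are independent given $\theta$. A group with monomial $M$ is *active* in period $t$, meaning that its noiseless outcome is nonzero, with probability $M(\mathbf x_t)$.

An adaptive design multiplies the likelihood by assignment probabilities that do not involve $\theta$. The likelihood ratio of the data with respect to $\theta=0$ is therefore
$$
\Lambda(\theta)=\prod_{k=1}^N(1+\theta\cdot s_k).
$$
Here $s_{k,M}$ is the conditional mean of $\xi_k\mathbb I(M_k=M)$ given the data, computed under $\theta=0$. In particular, $\|s_k\|_1\le1$.

The next lemma is a van Trees inequality in which the direction of differentiation may depend on the data. This freedom is what handles adaptive schedules.

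**Lemma 9.** *Let $G=\sum_M\pi_Mf_MM$ be any function of the data such that $G(\mathbf 1)=1$ and $\|f\|_\infty$ is bounded by a constant independent of $n$. Let $\mathcal I=\mathbb E\sum_k(f\cdot s_k)^2$. Then, for a constant $C_0>0$ independent of $n$, every estimator satisfies*
$$
\Big(\mathbb E\big(\widehat{\mathrm{TTE}}-\mathrm{TTE}\big)^2\Big)^{1/2}\ge\frac{Nby}{n}\left[\Big(C_0+\frac{\mathcal I}{(1-\gamma)^2}\Big)^{-1/2}-N^{-1/2}\right].
$$

*Proof.* Let $u(\theta)=\sum_M\pi_M\theta_M$ and $\hat u=n\widehat{\mathrm{TTE}}/(Nby)$. With the data fixed, $\hat u$ and $f$ are constants, and the directional derivative $\partial_fu$ equals $G(\mathbf 1)=1$. Integration by parts in $\theta$ gives
$$
\int(\hat u-u)\,\partial_f(\phi\Lambda)\,d\theta=\int\phi\Lambda\,d\theta,\qquad\int\partial_f^2(\phi\Lambda)\,d\theta=0 .
$$
Integrate both identities against the law of the data under $\theta=0$. The first becomes $\mathbb E[(\hat u-u)\,\partial_f\log(\phi\Lambda)]=1$. The second becomes
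$$
\mathbb E\big(\partial_f\log(\phi\Lambda)\big)^2=-\mathbb E\,\partial_f^2\log\phi+\mathbb E\sum_k\frac{(f\cdot s_k)^2}{(1+\theta\cdot s_k)^2}\le C_0+\frac{\mathcal I}{(1-\gamma)^2}.
$$
The bound $C_0$ holds because $f$ is bounded and the second derivatives of $\log\phi$ are integrable against $\phi$.

Cauchy–Schwarz now bounds $\mathbb E(\hat u-u)^2$ below by the reciprocal of the right side. Finally, $\mathrm{TTE}=\frac{Nby}n\bar\xi$, where the average sign $\bar\xi$ satisfies $\mathbb E(\bar\xi-u)^2\le1/N$. The triangle inequality completes the proof. ∎

*The noiseless experiment.* A lower bound for $\sigma=0$ holds for every $\sigma$, since the experimenter can add noise herself. Write
$$
\Delta_tG=G(\mathbf x_t)-G(\mathbf x_{t-1}),\qquad\mu_t=\sum_M\pi_M\Delta_tM .
$$
Every $\Delta_tM$ is nonnegative, so $\mu_t\ge(1-\gamma)\nu_t$ and $|\Delta_tG|\le\|f\|_\infty\mu_t$.

Without noise, a group that activates in period $t$ has $f\cdot s_k=\xi_k\Delta_tG/\mu_t$. A group that never activates has $s_k=0$. If $N_t$ groups activate in period $t$, then, with the convention $0/0=0$,
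$$
\mathcal I=\mathbb E\sum_{t=1}^TN_t\Big(\frac{\Delta_tG}{\mu_t}\Big)^2. \tag{5}
$$

### C.3 Proofs of the Main Bounds

**Proof of Theorem 3(a).** Take
$$
G=x_m\prod_{1\le u\le T-m}\frac{x_m-\hat p_u}{1-\hat p_u}.
$$
Its degree is at most $\beta$, and its coefficients are bounded because $\hat p_u\le1/2$. It vanishes on every realized window. Thus $\mathcal I=0$ by (5), and Lemma 9 gives the claim. ∎

**Proof of Theorem 3(b).** Fix $G$ with $G(\mathbf 1)=1$ that vanishes on the windows of the nominal schedule. It has no constant term, since $\mathbf x_0=\mathbf 0$. The design is not adaptive, so (5) equals $N\sum_t\mathbb E[(\Delta_tG)^2/\mu_t]$.

If the nominal $\mu_t$ is zero, then the nominal windows in periods $t-1$ and $t$ coincide. The realized windows then coincide too, and the term vanishes.

Otherwise, the realized $\mu_t$ is at least half its nominal value outside an event of exponentially small probability. On that event the ratio is at most $\|f\|_\infty^2$. Moreover $\mathbb E(\Delta_tG)^2=O(1/n)$, because $\mathbb E(\hat p_u-p_u)^2\le1/n$ for all $u$. Hence $\mathcal I=O(1)$, and Lemma 9 applies. ∎

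**Proof of Theorem 4.**

*Upper bound.* If $L<2\beta$, apply Theorem 2 with budget $p/2$. Its last term is at most $4\beta\sigma^2/(Ln)$.

If $L\ge2\beta$, first spend $\lfloor L/2\rfloor$ periods with no treatment and average all the baseline measurements. Then apply Theorem 2 to the remaining periods with budget $p/2$. The effective budget is at least $\delta/4$, the new value of $L$ is at least $L/2$, and the baseline term drops to at most $4\sigma^2/(Ln)$.

In both cases the variance is at most $C^\beta\Psi/n$. To meet the hard budget, stop admitting individuals once $\lfloor pn\rfloor$ are treated. This cap binds with exponentially small probability. The noiseless part of the estimator is bounded, so the cap changes the risk by $o(1/n)$.

*Hard directions.* For a schedule with $p_T\le p$ and a polynomial $G\in\mathcal P_\beta$ without constant term, define
$$
Q_1(G)=\sum_{t=1}^T\frac{(\Delta_tG)^2}{\mu_t},\qquad Q_2(G)=\sum_{t=1}^TG(\mathbf x_t)^2 .
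$$
We claim that there are such polynomials $G_1,G_2$, both equal to $1$ at $\mathbf 1$, with
$$
Q_1(G_1)\le\frac1{(1-\gamma)K_1},\qquad Q_2(G_2)\le\frac1{K_2}. \tag{6}
$$
If the schedule is not identifying, both forms can be made zero.

Otherwise, $G(\mathbf 1)$ is a well-defined linear functional on the subspace $\{(\Delta_tG/\mu_t)_t\}$ of $L^2(\mu)$. Let $W=(\Delta_tG^*/\mu_t)_t$ be its Riesz representer, so that $G(\mathbf 1)=\sum_tW_t\Delta_tG$. Set $W_0=1$ and $W_{T+1}=0$. The weights $w_t=W_t-W_{t+1}$ are then exact, and Lemma 8 gives $\|W\|_\mu^2\ge(1-\gamma)K_1$. The polynomial $G_1=G^*/\|W\|_\mu^2$ has $G_1(\mathbf 1)=1$ and $Q_1(G_1)=\|W\|_\mu^{-2}$.

The same argument on the Euclidean subspace $\{(G(\mathbf x_t))_{t\ge1}\}$ gives $G_2$. There the representer is $(w_t)_{t\ge1}$, completed by $w_0=1-\sum_{t\ge1}w_t$. This proves (6).

For fixed $G$, both forms are continuous in the schedule. For $Q_1$ this uses $|\Delta_tG|\le\|f\|_\infty\mu_t$. The schedules with $p_T\le p$ form a compact set. Hence there is a finite list of polynomials, independent of $n$, from which (6) can be met for every schedule up to a factor $1+\gamma$. We choose $G_1$ and $G_2$ from this list according to the realized schedule. Their coefficients are bounded, as Lemma 9 requires.

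*The design term.* Take $b=D-(\beta+1)^2\ge D/2$ and $y=Y_{\max}$, and use the noiseless experiment.

Let $A_t$ be the number of groups still inactive after period $t$, and let $S_t=1-\sum_{s\le t}\mu_s$. Then $S_t\ge1-p>0$. Given the past and $\mathbf z^t$, the variable $A_t$ is binomial with parameters $A_{t-1}$ and $S_t/S_{t-1}$. Induction gives $\mathbb E|A_t-NS_t|\le t\sqrt N$, and so $\mathbb E|N_t-N\mu_t|\le2T\sqrt N$. By (5), with $G=G_1$,
$$
\mathcal I\le\frac{(1+\gamma)N}{(1-\gamma)K_1}+O(\sqrt N).
$$
Apply Lemma 9, let $n\to\infty$, and then let $\gamma\to0$. Since $K_1\ge2$,
$$
\liminf nR_n\ge bY_{\max}^2\big(\sqrt{K_1}-1\big)^2\ge\frac{DY_{\max}^2K_1}{24}. \tag{7}
$$

*The noise term.* Suppose $\sigma>0$. Take $b=1$, $G=G_2$ and $y\le\min(1,Y_{\max})$. Put $U_{i,t}=\sum_{s\ge t}Y_{i,s}^{\rm obs}$ and $\kappa_t=\exp\big(-y^2(T+1-t)/2\sigma^2\big)$. The Gaussian likelihood gives
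$$
f\cdot s_i=\frac{\sum_t\Delta_tG\;\kappa_t\sinh(yU_{i,t}/\sigma^2)}{S_T+\sum_t\mu_t\,\kappa_t\cosh(yU_{i,t}/\sigma^2)} .
$$
The denominator is at least $S_T\ge1/2$. Since $|Y^{\rm obs}_{i,t}-\varepsilon_{i,t}|\le y$, Taylor expansion and summation by parts show that the numerator equals
$$
\frac y{\sigma^2}\sum_{t=1}^TG(\mathbf x_t)\,\varepsilon_{i,t}
$$
up to an error of at most $C_1y^2e^{C_1\|\varepsilon_i\|}$. Here $\varepsilon_i=(\varepsilon_{i,t})_{t=1}^T$, and $C_1$ does not depend on $n$ or $y$.

The matrix $\hat\Sigma=\frac1n\sum_i\varepsilon_i\varepsilon_i^\top$ does not depend on the design, and $\mathbb E\|\hat\Sigma\|_{\rm op}\to\sigma^2$. Therefore
$$
\limsup\frac{\mathcal I}n\le\frac{8y^2}{\sigma^4}\limsup\mathbb E\big[Q_2(G_2)\|\hat\Sigma\|_{\rm op}\big]+O(y^4)\le\frac{8(1+\gamma)y^2}{\sigma^2K_2}+O(y^4).
$$
Apply Lemma 9, and let $n\to\infty$, then $y\to0$, then $\gamma\to0$. This gives
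$$
\liminf nR_n\ge\frac{\sigma^2K_2}8. \tag{8}
$$

Averaging (7) and (8) and substituting the values of $K_1$ and $K_2$ yields $\liminf nR_n\ge c^\beta\Psi$. ∎
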